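# Exact Sampling of Gibbs Measures with Losses Estimated at an Unknown Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many Gibbs posteriors are built from losses that can only be estimated by simulation. Existing exact samplers for them must be told something quantitative about the estimator, usually an almost sure bound, and they lose exactness if that information is wrong. We show that no such information is needed. We construct one time-homogeneous Markov chain, with no tuning parameters, gradients or signed weights, that has the Gibbs measure as its stationary law whenever the loss is bounded and can be estimated uniformly at some polynomial rate. The estimator may be biased and unbounded. If $m$ pseudo-observations estimate the loss with error $O(m^{-\kappa})$, $\kappa\le 1/2$, then $T$ pseudo-observations in total give posterior expectations with error $T^{-\kappa+o(1)}$. The chain does not know $\kappa$, and no method has a better exponent, even if it is inexact and knows $\kappa$. For unbiased estimators we find the precise tail condition under which exact sampling is possible, namely domination by an integrable random variable. Applications include Wasserstein losses, simulators with unknown mixing times, and the Bayes posterior of an implicit model of unknown smoothness.

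**Keywords:** Generalised Bayes, Simulation-based inference, Sign problem, Adaptation.

## 1 Introduction

Gibbs measures update a prior with a loss in place of a likelihood (Bissiri et al., 2016). They are attractive when the model is misspecified or available only as a simulator. The losses suited to these settings, such as kernel scores, $\beta$-divergences and Wasserstein distances, can rarely be evaluated, and are estimated from $m$ pseudo-observations drawn from the model. Inserting such an estimate into Markov chain Monte Carlo (MCMC) changes the target, and the user seldom knows how large $m$ must be for the change to be harmless.

Frazier, Knoblauch, Jewson and Drovandi (2024) quantified this error and showed how to avoid it. Their zig-zag sampler has the intended Gibbs measure as its invariant law, however few pseudo-observations it uses at each event. It needs an unbiased estimator of the gradient of the loss, together with a known bound that holds for every possible pseudo-sample. Many losses have no natural unbiased estimator, and many simulators have no gradient. Even in the two likelihood-free benchmarks of that paper, the bound is guessed and then monitored.

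There is a well-known reason to expect that some such requirement is unavoidable. Jacob and Thiery (2015) proved that unbiased estimates of a number $V$ cannot, without further information, be turned into a non-negative unbiased estimate of $e^{-V}$. This appears to rule out pseudo-marginal MCMC. The methods that dispense with bounds either keep some bias, assume a form for the noise, or attach signs to draws from a different distribution.

We show that an accuracy bound only has to exist. It does not have to be known. A sampler needs the Gibbs weight only up to a constant, and that constant may depend on how the estimator behaves across the whole parameter space. Our sampler therefore carries a hierarchy of provisional bounds and searches continually for parameter values at which they fail. When it finds one, it applies a correction everywhere, for a time that offsets exactly the chance of having missed it. The resulting chain is exact, and it converges at nearly the best rate available to any method.

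Section 2 describes the problem and earlier work. Section 3 establishes what no sampler can do. Section 4 gives the algorithm and the main results, and Section 5 applies them. All proofs are in the Supplement.

## 2 Motivation and Setup

The data $y_{1:n}$ are fixed. The model is $\{P_\theta:\theta\in\Theta\}$, where $\Theta$ is a standard Borel space, and we can draw from the prior $\pi$.

### 2.1 Gibbs measures and estimated losses

For a loss $\mathsf L_n$ and a learning rate $\omega>0$, put $V=\omega\mathsf L_n$. The target is
$$
\Pi(\mathrm d\theta)\propto e^{-V(\theta)}\pi(\mathrm d\theta),
$$
and we write $\Pi f=\int f\,\mathrm d\Pi$. A *call* at $(\theta,m)$ costs $m$ pseudo-observations and returns an independent copy of an estimator $\mathsf L_{m,n}(\theta)$, whose law is measurable in $\theta$. Its accuracy is
$$
\mathcal E(m)=\sup_{\theta}\big[\mathbb E\{\mathsf L_{m,n}(\theta)-\mathsf L_n(\theta)\}^2\big]^{1/2}.
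$$

**Assumption 1.** The loss is bounded and $\sum_{r\ge0}\mathcal E(2^r)<\infty$.

**Assumption 2.** For some $K<\infty$ and $\kappa\in(0,1/2]$, we have $\sup_\theta|\mathsf L_n(\theta)|\le K$ and $\mathcal E(m)\le Km^{-\kappa}$ for all $m$.

Assumption 1 will give exactness, and it allows errors as large as $(\log m)^{-1-\epsilon}$. The stronger Assumption 2 will give a rate. *None of the bounds or exponents in either assumption is supplied to the sampler.*

We also consider *unbiased problems*, in which a call at $\theta$ returns a variable $X(\theta)$ with mean $V(\theta)$. The *tail envelope* of such a problem is
$$
H(t)=\sup_\theta\mathbb P\{|X(\theta)|>t\},\qquad t\ge0 .
$$
It is integrable exactly when one integrable variable stochastically dominates every $|X(\theta)|$.

### 2.2 Motivating examples

Frazier et al. (2024, Assumption 1) study estimators with bias $c_1(\theta)m^{-\kappa}$ and variance $c_2(\theta)/m$, motivated by kernel scores and $\beta$-divergences. If $c_1$, $c_2$ and the loss are bounded, our Assumption 2 holds with exponent $\min\{\kappa,1/2\}$.

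In other problems the unknown quantities are harder to bound. If pseudo-observations come from a Markov chain, $K$ depends on its mixing time. For a Wasserstein loss (Bernton et al., 2019), $\kappa$ depends on the dimension of the support of $P_\theta$. If the loss is the negative log-likelihood of an implicit model, estimated by counting simulations near the data, then $K$ and $\kappa$ depend on the smoothness of a density that cannot be evaluated.

### 2.3 Research gap

The available exact methods all use quantitative information. Zig-zag thinning needs a bound on the gradient estimator (Bierkens et al., 2019; Frazier et al., 2024). The Poisson estimator gives valid pseudo-marginal weights (Andrieu and Roberts, 2009) when the loss estimator has a known upper bound (Wagner, 1987; Beskos et al., 2006; Sanderski et al., 2026). Bernoulli factory methods need known bounds or bracketing sequences (Łatuszyński et al., 2011; Vats et al., 2022). The penalty method is exact for Gaussian noise of known variance (Ceperley and Dewing, 1999).

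Without such information, one can run a chain with the wrong stationary law and correct its averages by signs (Lyne et al., 2015; Quiroz et al., 2021; Cai and Adams, 2022). The recent Bessel correction of Lu et al. (2026), designed for Gibbs posteriors, is also signed, and it leaves a bias when the noise is not Gaussian. Chen et al. (2026) sample to a prescribed accuracy from unbiased queries with known tail bounds.

We make two contributions.

- **C.1** We identify the limits of the problem. Standard constructions cannot cope with unknown bounds, no exact sampler can dispense with an integrable envelope, and no method can improve on the rate $T^{-\kappa}$.
- **C.2** We give one sampler that reaches these limits, up to a factor $T^{o(1)}$ in the rate.

## 3 Limits of sampling with estimated losses

In this section $\pi$ has no atoms and $\omega=1$.

### 3.1 Exact samplers

A *sampler* is a time-homogeneous Markov chain on a standard Borel space. Each transition is computed from the current state, independent randomness, and an almost surely finite number of adaptively chosen calls. Each state $z$ carries a finite non-negative measure $\Gamma(z,\cdot)$ on $\Theta$, which is its output. The sampler is *exact* for a problem if the chain is $\varphi$-irreducible and has an invariant probability $\mu$ for which $\mu\Gamma$ is a finite, non-zero multiple of $\Pi$.

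For ordinary and pseudo-marginal MCMC, $\Gamma$ is a point mass. For the skeleton of a continuous-time process, it is the occupation measure of a path segment. The definition allows arbitrary auxiliary variables and places no limit on expected cost.

### 3.2 Standard constructions

Perfect samplers, Bernoulli factory MCMC and the zig-zag process all have an invariant law of the form $\Pi\otimes\psi$, with $\psi$ fixed. No useful chain of this form can be driven by loss estimates with an unknown bound.

**Proposition 1.** *Suppose a sampler has invariant law $\Pi\otimes\psi$ for every unbiased problem in which $X$ is uniformly bounded. Then for the problem $X\equiv0$, its $\theta$-coordinate never moves in stationarity.*

Pseudo-marginal methods instead draw a fresh weight at each proposal. Even if the weight may use calls at other parameter values, it cannot adapt to unknown tails.

**Proposition 2.** *Let $1<p<\tilde p$, and let $\mathcal Q_p$ be the class of unbiased problems with $X\ge0$ and $\sup_\theta\mathbb EX(\theta)^p\le1$. Consider a rule that draws $\theta\sim\pi$, makes $J$ calls anywhere in $\Theta$, and returns $W\ge0$. Suppose that for every $Q\in\mathcal Q_p$ there is $C(Q)\in(0,\infty)$ with $\mathbb E(W\mid\theta)=C(Q)e^{-V(\theta)}$. Suppose also that $\mathbb EJ$ and $\mathbb EW^{\tilde p}$ are finite for each $Q\in\mathcal Q_p$ in which $X$ is uniformly bounded. Then some $Q\in\mathcal Q_p$ has $\mathbb EW^{a}=\infty$ for every $a>1$.*

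### 3.3 Arbitrary samplers

**Theorem 1.**

*(i) Let $H_0:[0,\infty)\to[0,1]$ be non-increasing and right-continuous, with $\int H_0=\infty$. No sampler is exact for all unbiased problems with $H\le H_0$. This remains true if we require that $0\le V\le1$ and that $\{X(\theta)\}$ is uniformly integrable.*

*(ii) No sampler is exact for all problems with $0\le\mathsf L_n\le1$ and $\mathcal E(m)\to0$.*

The next bound applies to every algorithm, exact or not.

**Proposition 3.** *Fix $\kappa\in(0,1/2]$ and a set $A$ with $\pi(A)=1/2$. There are $K,c>0$, depending only on $\kappa$, with the following property. For any estimators $\hat f_T$ that use at most $T$ pseudo-observations, some problem satisfying Assumption 2 has*
$$
\mathbb P\{|\hat f_T-\Pi(A)|\ge cT^{-\kappa}\text{ for infinitely many }T\}\ge1/2 .
$$

### 3.4 Ramifications

Uniform consistency alone is not enough, so some rate condition such as Assumption 1 is needed. Under Assumption 2, the best one can hope for is an exact chain with error $T^{-\kappa}$. Propositions 1 and 2 indicate that such a chain must keep information about the estimator from one proposal to the next.

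## 4 Sampling without known bounds

### 4.1 Reduction to rare events

We first remove the bias, following McLeish (2011) and Rhee and Glynn (2015). Let $D_0=\mathsf L_{1,n}(\theta)$ and $D_r=\mathsf L_{2^r,n}(\theta)-\mathsf L_{2^{r-1},n}(\theta)$ for $r\ge1$. Draw $r\ge0$ with probability $q_r\propto2^{-r}(r+1)^{-2}$, and return
$$
X(\theta)=\omega D_r/q_r. \tag{1}
$$
Under Assumption 1 this gives an unbiased problem with an integrable envelope (Lemma 1). The variable $X$ is typically signed and heavy-tailed. Every use of it below is a fresh draw.

Split the mean as
$$
V(\theta)=\mathbb E\{X(\theta)\wedge1\}+\sum_{j\ge0}R_j(\theta),\qquad R_j(\theta)=\int_{2^j}^{2^{j+1}}\mathbb P\{X(\theta)>t\}\,\mathrm dt. \tag{2}
$$
The first term is handled by the Poisson estimator. Let $B(\theta)$ be the product of a $\mathrm{Poisson}(1)$ number of independent copies of $1-\{X(\theta)\wedge1\}$. Then $B\ge0$ and $\mathbb EB(\theta)=\exp[-\mathbb E\{X(\theta)\wedge1\}]$.

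For the other terms, define a *$j$-coin at $\theta$*. It shows heads when $X(\theta)>2^j(1+U)$, where $U$ is uniform on $(0,1)$, so its probability of heads is $2^{-j}R_j(\theta)$. For each pair $i=(j,k)$ of non-negative integers, put
$$
b_i=\frac{2^{k-j}}{(j+1)^4},\qquad w_i=\frac1{(j+1)^2(k+1)^2},\qquad M_i=\lceil2^j/b_i\rceil .
$$
The number $b_{jk}$ is the $k$th provisional bound on $R_j$. From $j$-coins, Lemma 2 constructs a variable $Z_{jk}(\theta)\in\{0,eb_{jk}\}$ whose mean is $R_j(\theta)$ whenever $R_j(\theta)\le b_{jk}$. Its cost is controlled even when this bound is false. Set $Z_{j,-1}=0$ and
$$
Y_i(\theta)=\begin{cases}M_i\{eb_i+Z_{j,k-1}(\theta)-Z_{jk}(\theta)\}&\text{with probability }1/M_i,\\0&\text{otherwise.}\end{cases} \tag{3}
$$

Each $Y_i$ is non-negative. When the means are summed over $k$, the parts that depend on $\theta$ telescope to $-R_j(\theta)$. However, the constants $eb_{jk}$ have an infinite sum. We must therefore include term $k$ in full if the bound $b_{j,k-1}$ fails on a set of positive prior mass, and only rarely if that bound holds comfortably.

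### 4.2 Certificates

For $i=(j,k)$ with $k\ge1$, consider the following sequential test. In round $t=1,2,\dots$, draw a new $\theta'\sim\pi$ and flip
$$
d_{it}=48M_i(k+\lceil\log t\rceil)
$$
$j$-coins at $\theta'$. Stop if at least $d_{it}b_i2^{-j-2}$ of them show heads. Let $\tau_i\le\infty$ be the stopping round, and put $\alpha_i=\mathbb P(\tau_i<\infty)$.

Since the test may never stop, we abandon it at random. Put $\ell_{it}=t^2d_{it}$. A *search of type $i$* draws one uniform variable $U$, and runs round $t$ only if $U\le1/\ell_{it}$. If the test stops in round $t$, the search returns a *certificate* of type $i$ with lifetime $\ell_{it}$. Otherwise it returns nothing. For $k=0$, a search makes no calls and returns a certificate with lifetime one, and we set $\tau_i=\ell_{i1}=\alpha_i=1$.

A search returns a certificate from round $t$ with probability $\mathbb P(\tau_i=t)/\ell_{it}$. The expected lifetime it returns is therefore exactly $\alpha_i$, however hard the violation is to find.

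> **Algorithm 1.** Start with an empty list of certificates. At each step $s=1,2,\dots$:
>
> 1. For each $i$, run a $\mathrm{Poisson}(w_i)$ number of searches of type $i$. Add any certificates found to the list.
> 2. Draw $\theta_s\sim\pi$ and compute
> $$W_s=B(\theta_s)\prod_{\text{certificates }c\text{ in the list}}\Big\{1+\frac{Y_{i(c)}(\theta_s)}{w_{i(c)}}\Big\},$$
> where $i(c)$ is the type of $c$ and the factors are drawn independently.
> 3. Draw $N_s\sim\mathrm{Poisson}(W_s)$ and output $N_s$ copies of $\theta_s$.
> 4. Reduce every lifetime by one, and delete the certificates that reach zero.

Since $\sum_iw_i=(\pi^2/6)^2<2.71$, Step 1 can be carried out by drawing the total number of searches and then their types. The algorithm is a sampler in the sense of Section 3.1. Its state is $(\theta_s,N_s,\text{list})$ and its output measure is $N_s\delta_{\theta_s}$.

### 4.3 Main results

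Let $\hat f_T$ be the unweighted average of $f$ over the outputs of all steps completed within a budget $T$. If there are no such outputs, set $\hat f_T=0$.

**Theorem 2.** *Run Algorithm 1 with $X$ given by (1), and count the budget in pseudo-observations.*

*(i) Every step uses at most $750$ pseudo-observations in expectation.*

*(ii) Under Assumption 1 the sampler is exact, and the law of its $t$-th output converges to $\Pi$ in total variation.*

*(iii) Under Assumption 2, for every $\gamma\in(0,\kappa)$ and $\eta>0$ there is $C=C(\gamma,\eta,\kappa,\omega K)$ such that every measurable $f$ with $|f|\le1$ satisfies*
$$
\mathbb P\Big\{|\hat f_T-\Pi f|\le CT^{-\gamma}\ \text{ for all }T\ge1\Big\}\ge1-\eta. \tag{4}
$$

By Proposition 3, the bound (4) fails for every algorithm when $\gamma>\kappa$. Thus, up to a factor $T^{o(1)}$, the exact chain computes posterior expectations as accurately as Assumption 2 allows the whole budget to compute the loss at a single point. The bound holds from the empty initial state, so no burn-in has to be chosen.

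Theorem 2 follows from the corresponding result for unbiased problems.

**Theorem 3.** *Run Algorithm 1 on an unbiased problem, and count the budget in draws of $X$. Every step uses at most $300$ draws in expectation. If $\int_0^\infty H<\infty$, the conclusions of Theorem 2(ii) hold. If $\sup_\theta\mathbb E|X(\theta)|^p\le K$ for some $p\in(1,2]$, then (4) holds for every $\gamma\in(0,1-1/p)$, with $C=C(\gamma,\eta,p,K)$.*

Together with Theorem 1(i), this gives a dichotomy. *The unbiased problems with tails below a given envelope have a common exact sampler if and only if the envelope is integrable, and one sampler serves all integrable envelopes.*

### 4.4 Relation to previous results

Theorem 3 is consistent with Jacob and Thiery (2015). In stationarity, $W_s$ has conditional mean $e^{\Lambda}e^{-V(\theta_s)}$, where $\Lambda$ depends on the estimator throughout $\Theta$ and is never computed. Their theorem concerns estimating $e^{-V}$ itself. Their device of hiding a change of mean in a rare event is the starting point for our proofs of Propositions 1 and 2 and Theorem 1.

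Several components of Algorithm 1 are known. Besides debiasing and the Poisson estimator, Lemma 2 is a version of the linear Bernoulli factories of Huber (2016, 2017). The sequential test is a test of power one (Robbins, 1970). Repeating independent proposals a random number of times is the idea of Sahu and Zhigljavsky (2003). The list of certificates is an infinite-server queue, whose stationary occupancy depends on lifetimes only through their mean. The new elements are the telescoping of possibly false bounds in (3), the use of certificates to switch the terms on, and the analysis showing that this adapts to the unknown rate.

## 5 Applications

In each case below, the sampler is given only the estimator and the prior.

**Corollary 1.** *Algorithm 1 is exact, and satisfies (4) for every $\gamma\in(0,\kappa_0)$, in the following settings.*

*(a) **Kernel scores with unknown mixing time.** The loss is the squared maximum mean discrepancy between $P_\theta$ and the empirical law of the data, for a bounded kernel. The estimator replaces $P_\theta$ by the empirical law of $m$ successive states of a Markov chain. The chain converges to $P_\theta$ geometrically in total variation, uniformly in $\theta$ and in its starting point. Here $\kappa_0=1/2$.*

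*(b) **Wasserstein loss.** The loss is the $1$-Wasserstein distance between $P_\theta$ and the empirical law of the data. All $P_\theta$ are supported in one bounded subset of $\mathbb R^d$, $d\ge3$. The estimator replaces $P_\theta$ by the empirical law of $m$ independent draws. Here $\kappa_0=1/d$.*

*(c) **The Bayes posterior of an implicit model.** The loss is $-n^{-1}\sum_l\log p_\theta(y_l)$ and $\omega=n$. The densities $p_\theta$ on $\mathbb R^d$ are Hölder continuous with exponent $\beta\in(0,1]$, uniformly in $\theta$, and $\inf_{\theta,l}p_\theta(y_l)>0$. The estimator replaces $p_\theta(y_l)$ by $\max\{\hat p_l,1/m\}$, where $\hat p_l$ is the fraction of $m$ independent draws that fall in the cube of side $m^{-1/(d+2)}$ centred at $y_l$, divided by its volume. Here $\kappa_0=\beta/(d+2)$.*

In part (c) the stationary law is the ordinary posterior for continuous data. The sampler uses only forward simulation, and it has no tolerance to tune.

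## 6 Discussion

Exact sampling of a Gibbs measure does not require an unbiased estimator, a gradient, or a computable bound. For a bounded loss, a uniformly consistent estimator with a mild rate is enough, and neither exactness nor ignorance of that rate changes the optimal exponent of convergence.

The results have limitations. Exactness refers to the stationary law, as it does for the zig-zag sampler, and Proposition 1 shows that perfect independent draws are unavailable. The assumptions are uniform over $\Theta$. We do not know whether the factor $T^{o(1)}$ can be removed. We have not optimised the constants or tested the algorithm numerically.

The constant in (4) can also grow very quickly with $\omega K$, although prior information can reduce it. Suppose one can draw from a law proportional to $e^{-V_0}\pi$, where $V_0$ is tractable and $|V-V_0|\le1$. Use this law as the prior, and estimate $V-V_0$ by $\omega\mathsf L_{Mm,n}-V_0$. For $M\ge(\omega K)^{1/\kappa}$, Theorem 2 gives error $C(T/M)^{-\gamma}$ with $C$ free of $\omega$ and $K$. A smaller $M$, or a worse $V_0$ with $V-V_0$ bounded, affects the constant but leaves the target unchanged. Reducing the dependence on $\omega$ further, for instance with gradients or common random numbers, is a natural next problem.

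## References

Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Ann. Statist.* 37.

Asmussen, S. (2003). *Applied Probability and Queues*, 2nd ed. Springer.

Bernton, E., Jacob, P. E., Gerber, M. and Robert, C. P. (2019). Approximate Bayesian computation with the Wasserstein distance. *J. R. Stat. Soc. B* 81.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B* 68.

Bierkens, J., Fearnhead, P. and Roberts, G. O. (2019). The zig-zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.* 47.

Bissiri, P. G., Holmes, C. C. and Walker, S. G. (2016). A general framework for updating belief distributions. *J. R. Stat. Soc. B* 78.

Cai, D. and Adams, R. P. (2022). Multi-fidelity Monte Carlo: a pseudo-marginal approach. *NeurIPS*.

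Ceperley, D. M. and Dewing, M. (1999). The penalty method for random walks with uncertain energies. *J. Chem. Phys.* 110.

Chen, F., Chewi, S., Daskalakis, C. and Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162.

Frazier, D. T., Knoblauch, J., Jewson, J. and Drovandi, C. (2024). Exact sampling of Gibbs measures with estimated losses. arXiv:2404.15649.

Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* 25.

Huber, M. (2017). Optimal linear Bernoulli factories for small mean problems. *Methodol. Comput. Appl. Probab.* 19.

Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Ann. Statist.* 43.

Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O. and Roberts, G. O. (2011). Simulating events of unknown probabilities via reverse time martingales. *Random Structures Algorithms* 38.

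Lu, Y., Lee, J. E. and Nicholls, G. K. (2026). Bessel-debiased pseudo-marginal MCMC for generalised Bayesian inference. arXiv:2608.16573.

Lyne, A.-M., Girolami, M., Atchadé, Y., Strathmann, H. and Simpson, D. (2015). On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. *Statist. Sci.* 30.

McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.* 17.

Nummelin, E. (1984). *General Irreducible Markov Chains and Non-Negative Operators*. Cambridge University Press.

Quiroz, M., Tran, M.-N., Villani, M., Kohn, R. and Dang, K.-D. (2021). The block-Poisson estimator for optimally tuned exact subsampling MCMC. *J. Comput. Graph. Statist.* 30.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41.

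Sahu, S. K. and Zhigljavsky, A. A. (2003). Self-regenerative Markov chain Monte Carlo with adaptation. *Bernoulli* 9.

Sanderski, I., Gentinetta, G. and Carleo, G. (2026). Unbiased sampling from Boltzmann distributions with noisy energies. arXiv:2609.01204.

Vats, D., Gonçalves, F. B., Łatuszyński, K. and Roberts, G. O. (2022). Efficient Bernoulli factory Markov chain Monte Carlo for intractable posteriors. *Biometrika* 109.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.

Wagner, W. (1987). Unbiased Monte Carlo evaluation of certain functional integrals. *J. Comput. Phys.* 71.

# Supplement

## A Proofs of Main Results

We repeatedly use the fact that a Poisson process with mean measure $\lambda$ satisfies
$$
\mathbb E\prod_x\{1+g(x)\}=\exp\int g\,\mathrm d\lambda\qquad\text{for }g\ge0. \tag{5}
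$$

### A.1 Lemmas

**Lemma 1.** *One draw of (1) uses at most $2.5$ pseudo-observations in expectation. Under Assumption 1, $\mathbb EX(\theta)=V(\theta)$ and $\int H<\infty$. Under Assumption 2, if $p\in(1,2]$ and $1-1/p<\kappa$, then $\sup_\theta\mathbb E|X(\theta)|^p\le C(p,\kappa,\omega K)$.*

*Proof.* Since $q_r\le2^{-r}(r+1)^{-2}$, the expected cost is at most $1.5\sum_r(r+1)^{-2}<2.5$.

Put $\delta_r=\omega\sup_\theta(\mathbb ED_r^2)^{1/2}$. Assumption 1 gives $\sum_r\delta_r<\infty$, so $\mathbb EX=\omega\sum_r\mathbb ED_r=V$. By Markov's inequality,
$$
\int_0^\infty H\le\sum_r\int_0^\infty q_r\min\Big\{1,\frac{\delta_r^2}{q_r^2t^2}\Big\}\mathrm dt=2\sum_r\delta_r<\infty .
$$
Under Assumption 2, $\delta_r\le3\omega K2^{-\kappa r}$ and $\mathbb E|X|^p\le\sum_rq_r^{1-p}\delta_r^p$. This series converges when $p-1<p\kappa$. ∎

**Lemma 2.** *Let $c>0$. There is a procedure that flips a coin with unknown heads probability $x$ and returns $0$ or $1$. For every $x\in[0,1]$ it uses at most $35ec$ flips in expectation. If $ecx\le1$, it returns $1$ with probability $cx$.*

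To obtain $Z_{jk}$, apply the lemma to $j$-coins with $c=2^j/(eb_{jk})$ and multiply the output by $eb_{jk}$. This uses at most $35\cdot2^j/b_{jk}$ draws of $X$ in expectation, so $Y_i$ uses at most $105$.

*Proof.* Put $c_r=c\exp(1-2^{-r})$ and $h_r=2^{r+2}$. Start a walk at $h=1$ in stage $r=0$. In stage $r$, the walk moves down by one with probability $c_rx/(1+c_rx)$, and up by one otherwise. If it reaches $0$, return $1$. If it reaches $h_r$, continue from there in stage $r+1$ with probability $e^{-2}$, and otherwise return $0$.

To simulate a move, repeat the following until a move is made: with probability $1/(1+c_r)$ move up, and otherwise flip the coin and move down on heads. This has the stated law and uses at most $c_r\le ec$ flips in expectation.

Within a stage, let $h(t)$ be the position after $t$ moves. Either $h(t)^2-t$ or $\{h_r-h(t)\}^2-t$ is a submartingale, according to the sign of the drift. Hence the stage lasts at most $h_r^2$ moves in expectation. Stage $r$ is reached with probability at most $e^{-2r}$. The expected number of flips is thus at most $16ec/(1-4e^{-2})<35ec$.

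Finally, consider the value $(c_rx)^h$, set to $0$ once the procedure returns $0$. Each move preserves its conditional mean. So does each change of stage, because $(c_r/c_{r+1})^{h_r}=e^{-2}$. If $ecx\le1$, this martingale lies in $[0,1]$, starts at $cx$, and ends at the output. ∎

Write $R_j^*=\sup_\theta R_j(\theta)$ and $y_i(\theta)=\mathbb EY_i(\theta)\in[0,5b_i]$. For $k\ge1$, put
$$
A_i=\{\theta:R_j(\theta)>b_{j,k-1}\},\qquad a_i=\pi(A_i).
$$
Outside $A_i$, both $Z_{j,k-1}$ and $Z_{jk}$ have mean $R_j$. Therefore
$$
|y_i(\theta)-eb_i|\le eb_i\mathbf 1_{A_i}(\theta)\qquad(k\ge1). \tag{6}
$$
Call $i$ *loud* if $k\ge1$ and $b_i<8R_j^*$, and *quiet* otherwise.

**Lemma 3.** *(i) If $i$ is quiet, then $\alpha_i\le2e^{-2k}$.*

*(ii) If $k\ge1$ and $a_i>0$, then $i$ is loud, $\alpha_i=1$ and $\mathbb E\tau_i^2\le8/a_i^2$.*

*(iii) If $\int H<\infty$, then $\Lambda:=e\sum_i\alpha_ib_i\le e(16\int H+4)$, and for $\pi$-almost every $\theta$,*
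$$
\sum_i\alpha_iy_i(\theta)=\Lambda-\sum_jR_j(\theta).
$$

*Proof.* Part (i) is trivial for $k=0$. For $k\ge1$, put $\mu=d_{it}b_i2^{-j-1}\ge24(k+\log t)$. Round $t$ stops the test when there are at least $\mu/2$ heads. If $i$ is quiet, the mean number of heads is at most $\mu/4$. Chernoff's bound then gives a stopping probability of at most $e^{-\mu/12}\le e^{-2k}t^{-2}$. Summing over $t$ proves (i).

If $\theta'\in A_i$, the mean number of heads exceeds $\mu$, and the round fails to stop the test with probability at most $e^{-\mu/8}<1/2$. So $\tau_i$ is dominated by a geometric variable with success probability $a_i/2$. Also $a_i>0$ implies $R_j^*>b_i/2$. This proves (ii).

For fixed $j$, the loud indices contribute at most $16R_j^*$ to $\sum_k\alpha_{jk}b_{jk}$. The quiet ones contribute at most $b_{j0}\{1+2\sum_{k\ge1}(2e^{-2})^k\}\le2b_{j0}$. Since $\sum_jR_j^*\le\int H$ and $\sum_jb_{j0}\le2$, the bound on $\Lambda$ follows.

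Now take $\theta$ outside the union of those $A_i$ that are $\pi$-null, and write $z_{jk}=\mathbb EZ_{jk}(\theta)$. If $z_{jk}\ne z_{j,k-1}$, then either $k=0$, or $\theta\in A_{jk}$ and $a_{jk}>0$. In both cases $\alpha_{jk}=1$. Since $z_{jk}=R_j(\theta)$ for all large $k$, we get $\sum_k\alpha_{jk}(z_{jk}-z_{j,k-1})=R_j(\theta)$. Summing over $j$ proves (iii). ∎

In the next lemma, and in Steps 3 to 5 below, we assume $\sup_\theta\mathbb E|X|^p\le K$ with $p\in(1,2]$. We fix $\gamma\in(0,1-1/p)$ and put $p'=1/(1-\gamma)\in(1,p)$. Constants $C$ depend only on $(\gamma,p,K)$ unless stated otherwise. Define
$$
\rho_i(u)=\sum_{t\ge1}\mathbb P(\tau_i=t)\Big(1-\frac u{\ell_{it}}\Big)^+,\qquad
\Psi_u(\theta)=\sum_i\Big\{\frac{\rho_i(u)}{w_i}\Big\}^{1/2}|y_i(\theta)-eb_i| .
$$
Both are non-increasing in $u$, and $\rho_i(0)=\alpha_i$.

**Lemma 4.** *We have*
$$
D:=25\sum_i\frac{\alpha_ib_i^2}{w_i}\le C,\qquad\sum_i\alpha_ib_i\Big(\frac{2^j+b_i}{w_i}\Big)^{p'-1}\le C,
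$$
*and $\int\Psi_u\,\mathrm d\pi\le Cu^{-\gamma}$ for all $u\ge1$.*

*Proof.* For quiet $i$, each of the two summands is at most
$$
\frac{\alpha_ib_i(2^j+b_i)}{w_i}\le4(4e^{-2})^k\frac{(k+1)^2}{(j+1)^2},
$$
which is summable.

For loud $i$, we have $b_i<8\cdot2^jH(2^j)\le8K2^{-j(p-1)}$. This forces $k\le C(j+1)$ and $2^j+b_i\le C2^j$. Up to factors polynomial in $j$, the loud indices at level $j$ therefore contribute $2^{-2j(p-1)}$ to the first sum and $2^{-j(p-p')}$ to the second. Both series converge.

Now let $u\ge1$. Indices with $k=0$ have $\rho_i(u)=0$. By (6), only indices with $k\ge1$ and $a_i>0$ contribute to $\int\Psi_u\,\mathrm d\pi$, and these are loud. Since $1/\gamma>2$, we have $\ell_{it}\le CkM_it^{1/\gamma}$. Markov's inequality and Lemma 3(ii) give
$$
\rho_i(u)\le\mathbb P(\ell_{i\tau_i}>u)\le Cu^{-2\gamma}(kM_i)^{2\gamma}\,\mathbb E\tau_i^2\le Cu^{-2\gamma}(kM_i)^{2\gamma}a_i^{-2}.
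$$
On the other hand, $\int|y_i-eb_i|\,\mathrm d\pi\le eb_ia_i$. The unknown mass $a_i$ cancels. Using $M_ib_i\le2^j+b_i$, we obtain
$$
\int\Psi_u\,\mathrm d\pi\le Cu^{-\gamma}\sum_{i\text{ loud}}w_i^{-1/2}k^\gamma b_i^{1-\gamma}(2^j+b_i)^\gamma .
$$
Level $j$ contributes a polynomial in $j$ times $2^{-j\{p(1-\gamma)-1\}}$ to this sum, and $p(1-\gamma)>1$. ∎

### A.2 Main Results

**Proof of Theorem 3.** Steps 1 and 2 give the cost and exactness. Steps 3 and 4 control the weights and the memory of the chain. Step 5 derives (4).

*Step 1: The certificate process.* Index each certificate by its birth step, its type $i$ and its stopping round $t$. These points form a Poisson process with mass $w_i\mathbb P(\tau_i=t)/\ell_{it}$ at each index. A certificate born at step $s$ is in use at steps $s,\dots,s+\ell_{it}-1$. The number of type $i$ in use at step $s$ is therefore Poisson with mean
$$
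w_i\sum_t\mathbb P(\tau_i=t)\min\{1,s/\ell_{it}\}=w_i\{\alpha_i-\rho_i(s)\}. \tag{7}
$$
The mean number in use at both $s$ and $s+u$ is at most $w_i\rho_i(u)$.

A search uses at most $\sum_td_{it}/\ell_{it}<2$ draws in expectation. A step therefore uses at most $1+(2+105)\sum_iw_i<300$.

*Step 2: Exactness.* Allowing births at all integer times gives a stationary version of the chain. In it, the numbers of certificates in use are independent $\mathrm{Poisson}(w_i\alpha_i)$ variables, with a finite total. By (5), (2) and Lemma 3(iii), for almost every $\theta$,
$$
\mathbb E_{\rm stat}(W_s\mid\theta_s=\theta)=\mathbb EB(\theta)\,\exp\Big\{\sum_i\alpha_iy_i(\theta)\Big\}=e^{\Lambda-V(\theta)}=:F(\theta).
$$
The stationary output measure is thus $F\pi$. Since $|V|\le\int H$, this is a finite, non-zero multiple of $\Pi$.

The list left at the end of a step is a Markov chain on a countable space. From any state it reaches the empty list with positive probability. The sampler is therefore irreducible and, since a stationary version exists, the empty list is positive recurrent.

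Returns to the empty list split the run into independent, identically distributed cycles. By the cycle formula, the expected output measure of one cycle is a finite multiple of $\Pi$. A cycle has exactly one output with positive probability. After cycles without output are discarded, the output sequence is therefore a regenerative process whose cycle length is aperiodic and has finite mean. The law of such a process converges in total variation to its normalised mean cycle occupation measure (Asmussen, 2003, Chapter VI), which here is $\Pi$.

*Step 3: Moments of the weights.* From now on the chain starts from the empty list. Note that $\int H\le C$, so $\Lambda\le C$ and $F\le C$.

By (3), $\mathbb EY_i^{p'}\le M_i^{p'-1}(5b_i)^{p'}\le25b_i(2^j+b_i)^{p'-1}$. Also $(1+x)^{p'}\le1+2x+x^{p'}$ for $x\ge0$. Hence (5), (7) and Lemma 4 give
$$
\mathbb E(W_s^{p'}\mid\theta_s=\theta)\le\exp\Big[\mathbb E\{1+|X(\theta)|\}^{p'}+\sum_i\alpha_i\Big\{10b_i+25b_i\Big(\frac{2^j+b_i}{w_i}\Big)^{p'-1}\Big\}\Big]\le C .
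$$
Since $\mathbb E(N_s^{p'}\mid W_s)\le(W_s+W_s^2)^{p'/2}$, we also have $\mathbb EN_s^{p'}\le C$.

Put $\bar f=f-\Pi f$, and define
$$
G_s(\theta)=\mathbb EB(\theta)\prod_{c\text{ in use at }s}\Big\{1+\frac{y_{i(c)}(\theta)}{w_{i(c)}}\Big\},\qquad g_s=\int\bar fG_s\,\mathrm d\pi .
$$
Given the whole certificate process, the variables $\xi_s=N_s\bar f(\theta_s)-g_s$ are independent with mean zero. The inequality of von Bahr and Esseen (1965) gives $\mathbb E|\sum_{s\le S}\xi_s|^{p'}\le2\sum_{s\le S}\mathbb E|\xi_s|^{p'}\le CS$. By Doob's inequality,
$$
\mathbb E\max_{S'\le S}\Big|\sum_{s\le S'}\xi_s\Big|\le CS^{1-\gamma}. \tag{8}
$$

*Step 4: The memory of the chain.* Fix $s\ge1$ and $u\ge0$. Let $w_ic_i$ be the mean number of certificates of type $i$ in use at both $s$ and $s+u$, so that $c_i\le\rho_i(u)\le\alpha_i$. By (5) and (7),
$$
\mathbb Eg_sg_{s+u}=\iint(\bar fF)(\theta)\,(\bar fF)(\theta')\,e^{\Phi\{y(\theta),y(\theta')\}}\,\pi(\mathrm d\theta)\pi(\mathrm d\theta'), \tag{9}
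$$
where
$$
\Phi(y,y')=\sum_i\Big\{\frac{c_i}{w_i}y_iy_i'-\rho_i(s)y_i-\rho_i(s+u)y_i'\Big\}.
$$
Whenever $y_i,y_i'\in[0,5b_i]$ for all $i$, this series converges absolutely and $\Phi\le D$. In particular, $\mathbb Eg_s^2\le C$.

Let $u\ge1$ and $v=\min\{s,u\}$. For $\lambda\in[0,1]$, put $y_i^\lambda(\theta)=eb_i+\lambda\{y_i(\theta)-eb_i\}\in[0,5b_i]$. Write $\phi(\lambda,\lambda')=\Phi\{y^\lambda(\theta),y^{\lambda'}(\theta')\}$. Using $\rho_i\le(\rho_i/w_i)^{1/2}$ and $5b_i(c_i/w_i)^{1/2}\le\sqrt D$, we find
$$
|\partial_\lambda\phi|\le(1+\sqrt D)\Psi_v(\theta),\qquad|\partial_{\lambda'}\phi|\le(1+\sqrt D)\Psi_v(\theta'),\qquad|\partial_\lambda\partial_{\lambda'}\phi|\le\Psi_v(\theta)\Psi_v(\theta').
$$
Integrating $\partial_\lambda\partial_{\lambda'}e^\phi$ over the unit square gives
$$
\big|e^{\phi(1,1)}-e^{\phi(1,0)}-e^{\phi(0,1)}+e^{\phi(0,0)}\big|\le C\Psi_v(\theta)\Psi_v(\theta').
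$$
Each of the last three terms on the left is free of $\theta$ or free of $\theta'$. Since $\int\bar fF\,\mathrm d\pi=0$, they can be inserted into (9) without changing its value. Lemma 4 now yields
$$
|\mathbb Eg_sg_{s+u}|\le C\Big(\int\Psi_v\,\mathrm d\pi\Big)^2\le C(s^{-2\gamma}+u^{-2\gamma}).
$$

Because $2\gamma<1$, it follows that $\mathbb E(\sum_{s\in I}g_s)^2\le C|I|^{2-2\gamma}$ for every interval $I$ of positive integers. Each initial segment of $\{1,\dots,2^r\}$ is a disjoint union of dyadic intervals, with at most one of each length. Hence
$$
\mathbb E\max_{S\le2^r}\Big|\sum_{s\le S}g_s\Big|\le\sum_{l=0}^r\big\{C2^{r-l}2^{l(2-2\gamma)}\big\}^{1/2}\le C2^{r(1-\gamma)}. \tag{10}
$$

*Step 5: From steps to budget.* Let $T_S$ be the cost of the first $S$ steps, so that $\mathbb ET_S\le CS$. Fix $\epsilon\in(0,\gamma)$, and let constants now depend also on $\epsilon$ and $\eta$. Apply Markov's inequality along $S=2^r$ to $T_S$, (8) and (10), and take a union bound. With probability at least $1-\eta/2$, for all $S\ge1$,
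$$
T_S\le CS^{1+\epsilon}\qquad\text{and}\qquad\Big|\sum_{s\le S}N_s\bar f(\theta_s)\Big|\le CS^{1-\gamma+\epsilon}.
$$

With probability $e^{-1}$, $B(\theta_s)$ is an empty product, and then $W_s\ge1$. Given the certificate process, the events $\{N_s\ge1\}$ are thus independent, each with probability at least $e^{-1}(1-e^{-1})>1/5$. So, with probability at least $1-\eta/2$, we have $\sum_{s\le S}N_s\ge S/6$ for all $S\ge S_0(\eta)$.

Suppose both events occur and exactly $S$ steps are completed within budget $T$. Then $T<T_{S+1}\le C(S+1)^{1+\epsilon}$. Using the trivial bound $2$ when $S<S_0(\eta)$, we get
$$
|\hat f_T-\Pi f|\le C(S+1)^{-(\gamma-\epsilon)}\le CT^{-(\gamma-\epsilon)/(1+\epsilon)}.
$$
Since $\gamma<1-1/p$ and $\epsilon$ were arbitrary, (4) follows. ∎

**Proof of Theorem 2.** The cost of each draw of (1) is independent of the past and has mean at most $2.5$. Part (i) follows from Theorem 3 and Wald's identity. Part (ii) follows from Lemma 1 and Theorem 3. For (iii), choose $p\in(1,2)$ with $\gamma<1-1/p<\kappa$ and apply the same two results. Step 5 uses only $\mathbb ET_S\le CS$, which by (i) also holds when cost is counted in pseudo-observations. ∎

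**Proof of Corollary 1.** We verify Assumption 2 for every $\kappa\in(0,\kappa_0)$.

(a) Let $\mu_\theta$ and $\hat\mu$ be the kernel mean embeddings of $P_\theta$ and of the pseudo-sample. All embeddings lie in a fixed ball, so the loss is bounded and its error is at most $C\|\hat\mu-\mu_\theta\|$. The expected inner product of two centred features decays geometrically in their lag, uniformly in $\theta$. Hence $\mathbb E\|\hat\mu-\mu_\theta\|^2\le C/m$.

(b) The loss is bounded, and its error is at most the Wasserstein distance between $P_\theta$ and its empirical law. This distance has mean $O(m^{-1/d})$, uniformly over laws on a bounded set (Fournier and Guillin, 2015, Theorem 1). Its variance is $O(1/m)$ by the Efron–Stein inequality.

(c) Uniformly Hölder densities are uniformly bounded, so the loss is bounded. The estimator $\hat p_l$ has bias $O(m^{-\beta/(d+2)})$ and variance $O(m^{-2/(d+2)})$. If $\hat p_l\ge p_\theta(y_l)/2$ and $m$ is large, the error in the logarithm is at most $C|\hat p_l-p_\theta(y_l)|$. On the complementary event it is $O(\log m)$, and that event has probability $O(m^{-2\beta/(d+2)})$. Thus $\mathcal E(m)=O(m^{-\beta/(d+2)}\log m)$. ∎

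## B Proofs of the lower bounds

For unbiased problems $Q$ and $Q'$, let $\Delta(Q,Q')$ be the supremum over $\theta$ of the total variation distance between the two laws of $X(\theta)$. Suppose a procedure makes $J<\infty$ calls under $Q$. Coupling the calls shows that its output laws under $Q$ and $Q'$ differ by at most $\mathbb P_Q(J>l)+l\Delta(Q,Q')$, for every $l$. Its output law is therefore continuous in total variation at $Q$.

**Proof of Proposition 1.** Fix a measurable $A\subset\Theta$. Let $Q_\varepsilon$ return $1/\varepsilon$ with probability $\varepsilon$ on $A$, and zero in all other cases. Then $V=\mathbf 1_A$. Let $P_\varepsilon$ be the transition kernel, and let $P_0$ be the kernel for $X\equiv0$. Identify subsets of $\Theta$ with cylinders in the state space. In stationarity, the flows into and out of $A$ balance:
$$
e^{-1}\int_AP_\varepsilon(z,A^c)\,(\pi\otimes\psi)(\mathrm dz)=\int_{A^c}P_\varepsilon(z,A)\,(\pi\otimes\psi)(\mathrm dz).
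$$
As $\varepsilon\to0$, the two integrals converge to the corresponding flows of $P_0$, which are equal. Both flows must therefore be zero. Applying this to a countable family of sets that separates points proves the claim. ∎

**Proof of Proposition 2.** Suppose $Q\in\mathcal Q_p$ is uniformly bounded and has $X=0$ on a set $E$ with $\pi(E)>0$. Fix $a>1$. We first show that an arbitrarily small change on part of $E$ can make $\|W\|_a$ arbitrarily large.

Put $\delta=\varepsilon^{1-1/p}$ and $h(\theta)=\mathbb E_Q(W\min\{1,\varepsilon J\}\mid\theta)$. By Hölder's inequality,
$$
\int h\,\mathrm d\pi\le\|W\|_{\tilde p,Q}\,(\varepsilon\mathbb E_QJ)^{1-1/\tilde p}=o(\delta)\qquad(\varepsilon\to0).
$$
Fix any $\varepsilon$ small enough that $\delta\le1/2$ and $E'=\{\theta\in E:h(\theta)\le C(Q)\delta/2\}$ has positive mass.

Take $A\subset E'$ with $0<\pi(A)\le\pi(E)/2$. Let $Q'$ replace each answer on $A$, independently with probability $\varepsilon$, by $\varepsilon^{-1/p}$. Then $Q'\in\mathcal Q_p$ is uniformly bounded and has $V=\delta$ on $A$.

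For $\theta\in A$, keeping only the runs without a replacement gives $C(Q')e^{-\delta}\ge C(Q)(1-\delta/2)$. Hence $C(Q')\ge C(Q)(1+\delta/4)$. For $\theta\in E\setminus A$, the increase in the mean of $W$ must come from runs with a replacement. If $J_A$ counts the calls made in $A$, such runs have probability at most $\varepsilon\mathbb E_QJ_A$. Therefore
$$
C(Q)\,\delta\,\pi(E)/8\le\|W\|_{a,Q'}\,(\varepsilon\mathbb E_QJ_A)^{1-1/a}.
$$
Divide $E'$ into many parts of equal mass, and let $A$ be the part with the smallest $\mathbb E_QJ_A$. This makes $\|W\|_{a,Q'}$ as large as we wish.

Start from $X\equiv0$ and repeat the construction on disjoint sets, so that the $k$th problem has $\|W\|_{1+1/k}>k$. These norms are lower semicontinuous in $\Delta$ at each problem constructed. If the successive values of $\varepsilon$ decrease fast enough, all the strict inequalities therefore hold for the problem that contains every modification. That problem lies in $\mathcal Q_p$ and has $\|W\|_a=\infty$ for all $a>1$. ∎

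**Proof of Theorem 1.** Choose disjoint sets $A_0,A_1,\dots$ of positive prior mass. For $k\ge1$ and $\varepsilon_k\in(0,1/2]$, to *perturb* $A_k$ is to give $X(\theta)\ge0$, for $\theta\in A_k$, the tail function
$$
\mathbb P\{X(\theta)>t\}=\min\{\varepsilon_k,H_0(t)\}\,\mathbf 1\{t<x_k\}.
$$
Here $x_k<\infty$ is chosen so that the mean is $1/k$, which is possible because $\int H_0=\infty$. Let $\mathcal Q$ consist of all problems in which some of the sets $A_k$, $k\ge1$, are perturbed and $X=0$ elsewhere. Each has $H\le H_0$ and $0\le V\le1$. Each is uniformly integrable, because $X$ is bounded on every $A_k$ and the means tend to zero. Suppose a sampler, with kernels $P_Q$, is exact on $\mathcal Q$.

*Step 1: A common minorisation.* Let $Q^0$ be the problem $X\equiv0$. Put $\tilde P(z,\cdot)=\mathbb E_{Q^0}(2^{-J}\mathbf 1\{z'\in\cdot\})$, where the transition from $z$ to $z'$ makes $J$ calls. Under any $Q\in\mathcal Q$, each call returns zero with probability at least $1/2$, so $P_Q\ge\tilde P$.

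The measures $\tilde P(z,\cdot)$ and $P_{Q^0}(z,\cdot)$ have the same null sets, so $\tilde P$ is irreducible. The minorisation theorem for irreducible non-negative kernels (Nummelin, 1984, Theorem 2.1) provides an integer $r\ge1$, a probability measure $\nu$ and a function $\sigma_0\ge0$ such that $\tilde P^r\ge\sigma_0\otimes\nu$ and $\sum_t\tilde P^t\sigma_0>0$ everywhere. Put $\sigma=\sum_{t\ge0}2^{-t-r}\tilde P^t\sigma_0$, which is strictly positive. Then
$$
U_Q:=\sum_{t\ge1}2^{-t}P_Q^t-\sigma\otimes\nu
$$
is a non-negative kernel for every $Q\in\mathcal Q$.

*Step 2: Lower semicontinuity.* The invariant probability satisfies $\mu_Q=\mu_QU_Q+\mu_Q(\sigma)\nu$. Hence $\mu_QU_Q^t$ decreases to a finite measure $\lambda$ with $\lambda U_Q=\lambda$. Comparing total masses gives $\lambda(\sigma)=0$, so $\lambda=0$. It follows that $\mu_Q/\mu_Q(\sigma)=\sum_{t\ge0}\nu U_Q^t$. By exactness, there is $C(Q)\in(0,\infty)$ such that
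$$
\sum_{t\ge0}\nu U_Q^t\Gamma(A)=C(Q)\int_Ae^{-V}\mathrm d\pi\qquad\text{for all measurable }A. \tag{11}
$$
For every $z$, the map $Q\mapsto P_Q(z,\cdot)$ is continuous in total variation. By dominated convergence, so is $Q\mapsto\nu U_Q^t$. Thus both sides of (11) are lower semicontinuous on $(\mathcal Q,\Delta)$. Taking $A=A_0$ shows that $C$ is lower semicontinuous.

*Step 3: The constant must be infinite.* Obtain $Q^k$ from $Q^{k-1}$ by perturbing $A_k$, so that $\Delta(Q^k,Q^{k-1})\le\varepsilon_k$. If $\varepsilon_k$ is small enough, lower semicontinuity of (11) with $A=A_k$ gives
$$
C(Q^k)e^{-1/k}\ge e^{-1/(2k)}C(Q^{k-1}).
$$
Hence $C(Q^k)\to\infty$.

After choosing $Q^k$, take $\zeta_k>0$ such that $C\ge C(Q^k)/2$ within distance $\zeta_k$ of $Q^k$. Require $\varepsilon_l\le\zeta_k$ for all $l>k$. The sets $A_l$ are disjoint, so the problem $Q^\infty\in\mathcal Q$ that contains every perturbation is within $\zeta_k$ of each $Q^k$. Thus $C(Q^\infty)=\infty$. This contradiction proves (i).

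For (ii), take $H_0\equiv1$. Given $Q\in\mathcal Q$, let $\mathsf L_{m,n}(\theta)$ be the smaller of $1$ and the average of $m$ draws of $X(\theta)$. On a perturbed set $A_k$, its mean squared error is at most $\min\{2/k,x_k/\sqrt m\}$, and elsewhere it is zero. So $\mathcal E(m)\to0$. A sampler exact for all such estimators would be exact on $\mathcal Q$, which is impossible. ∎

**Proof of Proposition 3.** Let $\sigma_0,\sigma_1,\dots$ be independent fair signs, and put
$$
\mathsf L_n=\mathbf 1_A\sum_{r\ge0}\sigma_r2^{-\kappa r},\qquad\mathsf L_{m,n}=\mathbf 1_A\sum_{r:\,2^r\le m}\sigma_r2^{-\kappa r}.
$$
For every choice of signs, Assumption 2 holds with $K=(1-2^{-\kappa})^{-1}$.

We have $\Pi(A)=\{1+\exp(\sum_r\sigma_r2^{-\kappa r})\}^{-1}$. Changing $\sigma_r$ therefore moves $\Pi(A)$ by at least $2c2^{-\kappa(r-1)}$, for some $c=c(\kappa)>0$. With budget $T=2^{r-1}$, no call depends on $\sigma_r$. Averaged over the signs, the error at that budget is thus at least $cT^{-\kappa}$ with probability at least $1/2$. By the reverse Fatou lemma, this happens for infinitely many $r$ with probability at least $1/2$. Some fixed sequence of signs has the same property. ∎
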